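# Superlinear convergence of adjoint tangent rank-1 updates by heredity and compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlenkrich, Griewank and Walther proved that adjoint tangent rank-1 updates with the residual property yield locally q-superlinear quasi-Newton iterations, provided the Jacobian is non-singular and Lipschitz-continuous at the root. We give a short, self-contained proof of this theorem. The updated matrices stay accurate along earlier steps, and by compactness every late step has nearly the direction of an earlier late step. This observation replaces the Frobenius norm analysis and the transposed Dennis-Moré property. The two elementary inequalities behind the proof also give local linear convergence and, under those authors' additional assumptions on steps and residuals, their bound on the r-order.

**Keywords:** nonlinear equations, quasi-Newton methods, adjoint Broyden update, heredity, superlinear convergence

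## 1 Introduction

Let $x_*$ be a root of a differentiable function $F:\mathbb{R}^n\to\mathbb{R}^n$. A quasi-Newton method approaches $x_*$ by steps $s_i=-A_i^{-1}F(x_i)$, where the matrix $A_i$ stands in for the Jacobian and receives a correction of low rank after each step. Fast convergence does not require $A_i\to F'(x_*)$. What matters is the *Dennis-Moré property* [DM74]

$$\lim_{i\to\infty}\frac{\|(A_i-F'(x_*))s_i\|}{\|s_i\|}=0. \tag{1}$$

The *adjoint tangent rank-1 (ATR1)* update of Schlenkrich, Griewank and Walther [SGW06], later called the adjoint Broyden update [SGW10], builds its correction from one product $\sigma_i^TF'(x_{i+1})$. Their main result [SGW06, Theorem 13] concerns a root at which $F'$ is non-singular and Lipschitz-continuous. It states that a linearly convergent ATR1 iteration satisfies (1) and converges q-superlinearly, if the directions $\sigma_i$ have the *residual property*.

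Their proof adapts the classical analysis of Broyden's method [BDM73, DS96]. It first bounds from below the amount by which a projection reduces the Frobenius norm of $A_i-F'(x_*)$. Summing these reductions gives a transposed form of (1) along the directions $\sigma_i$. A further estimate transfers this limit from $\sigma_i$ to $s_i$, and the theorem of Dennis and Moré completes the argument. Working with the squared Frobenius norm, as is done for Broyden's method in [LYZ21], would shorten the first stage. The potential function, the summation and the transfer would remain.

We show that all three can be omitted, because there is no need to measure the progress made by an update. An update almost removes the matrix error along the current step, and all later updates together hardly restore it. So the steps along which the error exceeds a fixed level must eventually point in directions that are uniformly separated from each other. The unit sphere has room for only finitely many such directions.

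The persistence of accuracy along old steps is known as *heredity*. Our estimate (6) is essentially [SGW06, Lemma 15], and we prove it afresh. In [SGW06] it comes after the superlinear convergence theorem and serves to bound the r-order under an extra assumption on the steps. For the SR1 update and for general two-sided rank-1 (TR1) updates, heredity has been combined with uniform linear independence of the steps [CGT91, HQ19]. The bounds there grow geometrically with the age of a step, whereas (6) does not, and this is what permits a compactness argument.

Independence assumptions were avoided in [KBS93], which exploits near dependence of steps to obtain $(n+1)$-step superlinear convergence for SR1. They were also avoided in [GSW06], which establishes the optimal r-order for the TR1 formula of [SGW06]. Neither type of rate implies q-superlinear convergence by itself. The device of comparing two members of a convergent subsequence is familiar from the cutting-plane method [Kel60]. Our contribution is its use to derive (1) directly from heredity, which we have not seen elsewhere.

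Section 2.1 fixes the setting. In Section 2.2 we prove two inequalities (Lemma 4) and deduce local linear convergence (Theorem 5) and q-superlinear convergence (Theorem 6). The complete proof of the main result consists of Lemma 4 and Theorem 6. Section 2.3 recovers the r-order estimate from the same inequalities, and Section 2.4 treats the standard choices of $\sigma_i$. Section 3 concludes. No result from the quasi-Newton literature is used in the proofs.

## 2 Local convergence with the ATR1 update

### 2.1 The ATR1 update formula

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it.

**Algorithm 1 (ATR1 iteration)** *Starting from $x_0\in\mathbb{R}^n$ and $A_0\in\mathbb{R}^{n\times n}$, compute for $i=0,1,2,\ldots$*

$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad A_{i+1}=A_i+P_i\,(F'(x_{i+1})-A_i),$$

*where $P_i$ is the orthogonal projector onto the span of a chosen vector $\sigma_i\in\mathbb{R}^n$.*

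Thus $P_i=\sigma_i\sigma_i^T/\sigma_i^T\sigma_i$ if $\sigma_i\ne0$, while $\sigma_i=0$ gives $P_i=0$ and leaves the matrix unchanged. The iteration is *well defined* if all $A_i$ are non-singular. It *terminates* if some $s_i$ vanishes, in which case $x_i$ is a root. As usual, statements about limits of quotients and about the r-order refer to iterations that do not terminate.

The following hypothesis combines Assumptions 5 and 6 of [SGW06].

**Assumption 2 (Regular root)** *The function $F$ is differentiable, $F(x_*)=0$, the matrix $J:=F'(x_*)$ is non-singular, and there is an $L>0$ with $\|F'(x)-J\|\le L\|x-x_*\|$ for all $x$.*

It is enough to have the Lipschitz bound on a ball around $x_*$. One then takes $x_0$ in that ball in Theorem 5, and discards finitely many iterates in Theorems 6 and 8. We write

$$e_i=x_i-x_*,\qquad E_i=A_i-J,\qquad u_i=\frac{s_i}{\|s_i\|},\qquad \theta_i=\|E_iu_i\|,\qquad \gamma=\|J^{-1}\|,$$

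with $u_i=0$ if $s_i=0$. In this notation (1) reads $\theta_i\to0$. The condition on the directions is Assumption 12 of [SGW06].

**Assumption 3 (Residual property)** *There are nonzero real numbers $\lambda_i$ such that*

$$c_i:=\frac{\|\lambda_i\sigma_i+E_is_i\|}{\|s_i\|}\longrightarrow0 .$$

Since $I-P_i$ annihilates $\sigma_i$ and has norm at most one, it follows that

$$\|(I-P_i)E_iu_i\|\le c_i. \tag{2}$$

### 2.2 Linear and superlinear convergence

We need one inequality for the matrices and one for the iterates. The second is the standard estimate behind the sufficiency of (1) in [DM74].

**Lemma 4 (Error propagation)** *Let Assumption 2 hold. As far as Algorithm 1 is defined, we have for $j<i$ and every unit vector $v$*

$$\|E_iv\|\le\|(I-P_j)E_jv\|+L\sum_{l=j+1}^{i}\|e_l\|, \tag{3}$$

*and, whenever $\gamma\theta_i\le\frac12$,*

$$\|e_{i+1}\|\le2\gamma\,(\theta_i+L\|e_i\|)\,\|e_i\|. \tag{4}$$

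**Proof:** The update reads $E_{l+1}=(I-P_l)E_l+P_l(F'(x_{l+1})-J)$. Both projectors have norm at most one, so

$$\|E_{l+1}v\|\le\|(I-P_l)E_lv\|+L\|e_{l+1}\|\le\|E_lv\|+L\|e_{l+1}\|.$$

The first bound for $l=j$ and the second for $j<l<i$ give (3).

From $Js_i=A_is_i-E_is_i=-F(x_i)-E_is_i$ we get

$$Je_{i+1}=(Je_i-F(x_i))-E_is_i .$$

The mean value inequality for $x\mapsto F(x)-Jx$ shows that $\|Je_i-F(x_i)\|\le L\|e_i\|^2$. Hence

$$\|e_{i+1}\|\le\gamma L\|e_i\|^2+\gamma\theta_i(\|e_i\|+\|e_{i+1}\|),$$

and (4) follows on moving $\gamma\theta_i\|e_{i+1}\|$ to the left. □

We first recover [SGW06, Theorem 8], which is obtained there from a general theorem in [BDM73]. It shows that the convergence hypothesis of the main theorem holds for good initial data.

**Theorem 5 (Local linear convergence)** *Let Assumption 2 hold, let $r\in(0,1)$, and put $\delta=r/(6\gamma)$. If $\|E_0\|\le\delta$ and $L\|e_0\|\le(1-r)\delta$, then Algorithm 1 is well defined for any directions $\sigma_i$, the matrices $A_i$ and $A_i^{-1}$ are uniformly bounded, and*

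$$\|e_{i+1}\|\le r\|e_i\|\qquad\text{for all } i\ge0. \tag{5}$$

**Proof:** Suppose that the steps with index less than $i$ are defined and satisfy (5). Then $L\sum_{l=0}^i\|e_l\|\le\delta$, and (3) with $j=0$ gives $\|E_i\|\le2\delta<1/(2\gamma)$. For $i=0$ this bound holds by hypothesis. Consequently $\|A_iv\|\ge\|Jv\|-\|E_iv\|\ge1/(2\gamma)$ for unit vectors $v$. Thus $\|A_i^{-1}\|\le2\gamma$, and step $i$ is defined. As $\theta_i\le2\delta$, inequality (4) yields $\|e_{i+1}\|\le6\gamma\delta\|e_i\|=r\|e_i\|$. □

By equivalence of norms, the theorem applied with a smaller $r$ gives (5) in any prescribed norm.

We come to the main result. It contains [SGW06, Theorem 13], since linear convergence in any norm makes the errors summable. The initial errors need not be small.

**Theorem 6 (Superlinear convergence)** *Let Assumptions 2 and 3 hold for a well defined, non-terminating run of Algorithm 1 with $\sum_i\|e_i\|<\infty$. Then the Dennis-Moré property (1) holds and $\|e_{i+1}\|/\|e_i\|\to0$.*

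**Proof:** Put $t_j=L\sum_{l>j}\|e_l\|$, so that $t_j\to0$. Taking $j=0$ in (3) gives $\|E_i\|\le M:=\|E_0\|+t_0$. Taking $v=u_j$ and using (2) gives the heredity estimate

$$\|E_iu_j\|\le c_j+t_j\qquad\text{for all } j<i. \tag{6}$$

Therefore

$$\theta_i=\|E_iu_i\|\le c_j+t_j+M\|u_i-u_j\|\qquad\text{for all } j<i. \tag{7}$$

Suppose that $\theta_i\ge\varepsilon>0$ for infinitely many $i$. Since the unit sphere is compact, these indices contain a sequence $i_1<i_2<\cdots$ along which $u_i$ converges. With $j=i_m$ and $i=i_{m+1}$, the right side of (7) tends to zero as $m\to\infty$, a contradiction. Hence $\theta_i\to0$, and (4) gives $\|e_{i+1}\|/\|e_i\|\to0$. □

### 2.3 Heredity and the r-order

In (7) the current direction was compared with a single earlier one. If it is a bounded combination of the last few directions, then (6) gives a rate. This is Assumption 16 of [SGW06].

**Assumption 7 (Representation by recent steps)** *There are an integer $k\ge1$ and a constant $c>0$ such that, for all sufficiently large $i$,*

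$$u_i=\sum_{j=i-k}^{i-1}\mu_{ij}u_j\qquad\text{with}\quad|\mu_{ij}|\le c .$$

The next statement is [SGW06, Theorem 17]. As in that paper, the r-order is $\mathcal R=\liminf_{i\to\infty}\bigl|\log\|e_i\|\bigr|^{1/i}$. The passage from (ii) to the bound on $\mathcal R$ is classical [OR70, 9.2.9], and we include its proof.

**Theorem 8 (r-order)** *Let Assumptions 2, 3 and 7 hold for a well defined, non-terminating run of Algorithm 1. Suppose that (5) holds in some norm with $r\in(0,1)$, and that $c_i\le c_{\max}\|e_i\|$ for a constant $c_{\max}\ge0$. Then there are $C_1,C_2>0$ such that*

*(i) $\theta_i\le C_1\|e_{i-k}\|$ for all large $i$;*

*(ii) $\|e_{i+1}\|\le C_2\|e_i\|\,\|e_{i-k}\|$ for all large $i$;*

*(iii) $\mathcal R\ge1+\eta_k$, where $\eta_k$ is the positive solution of $\eta(1+\eta)^k=1$. Moreover, $k\eta_k/\log k\to1$ as $k\to\infty$.*

**Proof:** By equivalence of norms there is a $K$ with $\|e_l\|\le Kr^{l-j}\|e_j\|$ for $l\ge j$. Assumption 7 and (6) give

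$$\theta_i\le c\sum_{j=i-k}^{i-1}(c_j+t_j)\le ckK\Bigl(c_{\max}+\frac{L}{1-r}\Bigr)\|e_{i-k}\|,$$

which is (i). Inserting (i) into (4) gives (ii) with $C_2=2\gamma(C_1+LK)$.

For (iii), put $a_i=-\log(C_2\|e_i\|)$ and $\tau=1+\eta_k$, so that $\tau^{k+1}=\tau^k+1$. By (ii) and $e_i\to0$ there is an $N\ge k$ with $a_i>0$ and $a_{i+1}\ge a_i+a_{i-k}$ for all $i\ge N$. Choose $b>0$ such that $a_i\ge b\tau^i$ for $N\le i\le N+k$. By induction this bound holds for all $i\ge N$. Hence $\mathcal R\ge\tau$.

Finally, $g_k(\eta)=\eta(1+\eta)^k$ is increasing for $\eta>0$. For fixed $\beta>0$ and $k\to\infty$, the expansion $\log(1+z)=z+O(z^2)$ gives

$$g_k\Bigl(\frac{\beta\log k}{k}\Bigr)=(1+o(1))\,\beta\,k^{\beta-1}\log k .$$

This tends to $0$ if $\beta<1$ and to $\infty$ if $\beta>1$. Since $g_k(\eta_k)=1$, we conclude that $k\eta_k/\log k\to1$. □

### 2.4 Choices of the adjoint direction

With $y_i=F(x_{i+1})-F(x_i)$, the three directions proposed in [SGW06] are

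(A) $\sigma_i=(F'(x_{i+1})-A_i)s_i$, which gives a TR1 update,

(B) $\sigma_i=F(x_{i+1})=y_i-A_is_i$,

(C) $\sigma_i=y_i/\alpha_i-A_is_i$, where $\alpha_i\in(0,1]$ and $\alpha_i\to1$.

For completeness we verify the residual property, following [SGW06, Lemma 20].

**Corollary 9** *Under the hypotheses of Theorem 5, Algorithm 1 with (A), (B) or (C) either terminates at $x_*$ or converges q-superlinearly to $x_*$. For (A) and (B), the conclusions of Theorem 8 hold for every non-terminating run that satisfies Assumption 7.*

**Proof:** By Theorem 5, the iterates satisfy (5) and the $A_i$ are bounded. If $s_i=0$, then (5) forces $e_i=0$. Suppose now that no step vanishes.

For (A) we have $\sigma_i+E_is_i=(F'(x_{i+1})-J)s_i$, so $\lambda_i=1$ gives $c_i\le L\|e_i\|$. For (C) we have

$$\alpha_i\sigma_i+E_is_i=(y_i-Js_i)+(1-\alpha_i)A_is_i .$$

With $\lambda_i=\alpha_i$, the mean value inequality gives $c_i\le L\|e_i\|+(1-\alpha_i)\|A_i\|\to0$. Choice (B) is the case $\alpha_i=1$. Theorems 6 and 8 now apply as stated. □

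## 3 Conclusion

At a regular root, an ATR1 iteration with summable errors and the residual property converges q-superlinearly because of heredity and the compactness of the unit sphere. The proof needs neither a Frobenius norm estimate nor a statement about the transposed error. Lemma 4 also yields the local convergence theorem and the conditional r-order bound of [SGW06], so that one pair of inequalities underlies all three convergence theorems of that paper.

The compactness step itself provides no explicit rate. Our r-order bound retains the assumptions of [SGW06], and we have not reproved the result of [GSW06], which needs no condition on the steps.
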